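# Bilinear factorization of semidefinite programs without a penalty

Claude

*Autonomous unpublished manuscript*

## Abstract

A low-rank semidefinite program (SDP) becomes biconvex when its variable $Z$ is written as $XY^\top$. This product leaves the positive semidefinite (PSD) cone, so existing methods add a penalty $\frac\gamma2\|X-Y\|_F^2$ whose weight must exceed a problem-dependent bound. We ask whether a penalty is needed at all, and show that it is not. With two extra scalars, one bilinear map sends a pair of second-order cones into the PSD cone and reaches every PSD matrix of rank at most $r$. The resulting biconvex program is exact for every objective that has a solution of rank $r^\star\le r$. For a strongly convex objective with condition number $\kappa$, all its nonzero local minimizers are global once $r>\frac14(\kappa-1)^2r^\star$. This is the threshold of the Burer–Monteiro factorization, and it remains sharp here. We also prove two lower bounds. For $r=o(n)$, every bilinear factorization needs $(2-o(1))nr$ variables. Every PSD-valued one with $O(nr)$ variables inflates the trace by a factor $\Omega(n/r)$, and this order is attained.

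## 1 Introduction

We study the convex problem

$$\min_{Z\in\mathbb S_n^+} f(Z), \tag{1}$$

where $\mathbb S_n^+$ is the cone of $n\times n$ PSD matrices. Kernel learning [Zhuang et al., 2011] and maximum variance unfolding [Song et al., 2008] are typical instances. When a solution has low rank, the method of [Burer and Monteiro, 2003] avoids projections onto $\mathbb S_n^+$ by solving

$$\min_{X\in\mathbb R^{n\times r}} f(XX^\top). \tag{2}$$

Problem (2) has no weight to tune, and each of its points is feasible for (1). However, a quadratic $f$ becomes quartic in $X$. To recover convex subproblems, [Hu, 2018] proposed

$$\min_{X,Y\in\mathbb R^{n\times r}} f(XY^\top)+\frac\gamma2\|X-Y\|_F^2 . \tag{3}$$

Problem (3) is biconvex, and it is quadratic in each block when $f$ is quadratic. In exchange, its points are generally infeasible for (1), and its correctness depends on $\gamma$.

This paper asks whether that exchange is forced. *Is there a bilinear factorization, with $O(nr)$ variables in two independent convex sets, that never leaves the PSD cone?* We construct one, analyze its local minimizers, and bound what any such factorization must cost.

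### 1.1 Related Work

Work on (3) has concentrated on how large $\gamma$ must be. Sufficient bounds appear in [Hu, 2018], in [Zhu et al., 2018] for symmetric nonnegative factorization, and in [Yang et al., 2026] for regularized models. A sharper spectral test is given in [Hu, 2026]. That paper also shows, for masked least squares, that no fixed $\gamma$ forces $X=Y$ at all critical points for all PSD targets, unless the mask consists of disjoint full principal blocks. The biconvex relaxation of [Shah et al., 2016] uses penalties as well.

For (2), [Zhang, 2022] excluded spurious local minimizers when $r\ge r^\star$ and $r>\frac14(\kappa-1)^2r^\star$. The same threshold governs nuclear-norm regularized factorizations [Ouyang et al., 2025; McRae and Zhang, 2026]. Our proof of Theorem 2 borrows from [Ouyang et al., 2025] the idea of expanding a cocoercivity inequality with doubly stochastic weights. Those theorems do not cover our formulation, whose matrices generally have full rank.

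The cone $\mathbb S_3^+$ has no *linear* representation by finitely many second-order cones [Fawzi, 2019]. Such cones have instead provided outer approximations [Kim et al., 2003] and iterated inner approximations [Ahmadi and Hall, 2017]. Bilinear programs over two second-order cones can be written as SDPs [Hildebrand, 2007; Burer and Anstreicher, 2026]. Our reduction goes in the opposite direction.

### 1.2 Notation

Throughout, $n\ge2$ and $1\le r\le n$. The space of symmetric matrices is $\mathbb S_n$, and $\operatorname{sym}(A)=\frac12(A+A^\top)$. We write $\langle A,C\rangle=\operatorname{tr}(A^\top C)$, $\|\cdot\|$ for the Frobenius or Euclidean norm, and $\|\cdot\|_2$ for the spectral norm. The second-order cone of dimension $nr+1$ is

$$\mathcal K=\{(s,X)\in\mathbb R\times\mathbb R^{n\times r}:\|X\|\le s\}.$$

Its elements are written $x=(s,X)$ and $y=(t,Y)$.

## 2 Problem Formulation

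### 2.1 Motivation

One might hope that a better penalty would work for all objectives at once. The next observation rules this out, even for condition number one.

**Proposition 1.** Let $B'(x,y)\in\mathbb S_n$ and $p(x,y)\in\mathbb R$ be arbitrary functions on a common domain. Suppose that $f(B'(x,y))+p(x,y)$ is never below the optimal value of (1), for every $f(Z)=\frac12\|Z\|^2+\langle C,Z\rangle$ with $C\succeq0$. Then $B'(x,y)\succeq0$ everywhere.

So a surrogate that is not tuned to $f$ must obtain feasibility from the factorization itself.

### 2.2 Problem Formulation

For $x,y\in\mathcal K$, define the symmetric bilinear map

$$B(x,y)=\operatorname{sym}(XY^\top)+\theta I,\qquad \theta=\tfrac12\big(st-\langle X,Y\rangle\big). \tag{4}$$

We replace (1) by

$$\min_{x\in\mathcal K,\;y\in\mathcal K} f\big(B(x,y)\big). \tag{5}$$

Problem (5) is biconvex for convex $f$, and it is quadratic in each block for quadratic $f$.

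If $s=t=\|X\|=\|Y\|$, then $\theta=\frac14\|X-Y\|^2$. Thus the penalty of (3) has moved inside the argument of $f$, where it offsets the negative eigenvalues of $\operatorname{sym}(XY^\top)$.

### 2.3 Contributions

1. We show that (5) is an exact reformulation with no penalty parameter. This requires no smoothness, dual solution or constraint qualification (Theorem 1 and Corollary 1).
2. We find the sharp rank threshold above which (5) has no spurious nonzero local minimizer (Theorem 2).
3. We prove lower bounds on the size of every bilinear factorization and on the trace inflation of every PSD-valued one, with matching constructions (Theorems 3 and 4).

## 3 Proposed Algorithm

All proofs are in Appendix A.

### 3.1 Biconvexity without a Penalty

**Theorem 1.** The map (4) has the following properties.

(i) For all $x,y\in\mathcal K$, we have $B(x,y)\succeq0$ and $st\le\operatorname{tr}B(x,y)\le(n-1)st$.

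(ii) If $s=\|X\|$, then $B(x,x)=XX^\top$. Hence $B(\mathcal K,\mathcal K)$ contains every PSD matrix of rank at most $r$.

(iii) If $r\ge n-2$, then $B(\mathcal K,\mathcal K)=\mathbb S_n^+$.

(iv) Let $B'$ be a bilinear map with $B'(x,y)=B'(y,x)\succeq0$ on $\mathcal K\times\mathcal K$ and with $B'(x,x)=XX^\top$ whenever $s=\|X\|$. Then $B'(x,y)=\operatorname{sym}(XY^\top)+\theta W$ for a fixed $W\succeq I$. In particular, $B'(x,y)\succeq B(x,y)$.

For example, $\mathbb S_3^+$ is exactly a bilinear image of two four-dimensional second-order cones, although it has no linear representation by such cones. Parts (i)–(iii) immediately give the following.

**Corollary 1.** Let $f:\mathbb S_n\to\mathbb R\cup\{+\infty\}$ be arbitrary. Suppose that (1) has a solution of rank at most $r$, or that $r\ge n-2$. Then (1) and (5) have the same optimal value, and $B$ maps every global minimizer of (5) to a solution of (1).

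Since $f$ may take the value $+\infty$, this includes constrained SDPs.

### 3.2 The Theoretical Bounds

We first bound the rank that makes local minimizers global. Call $(x,y)$ *nonzero* if $B(x,y)\neq0$. By Theorem 1(i), this means $st>0$.

**Assumption 1.** The function $f:\mathbb S_n\to\mathbb R$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient, where $0<\mu\le L$. We put $\kappa=L/\mu$, and we denote the solution of (1) by $Z^\star$ and its rank by $r^\star$.

**Theorem 2.** (i) Let $f$ be convex and differentiable. If $(x,y)$ is a nonzero local minimizer of (5) and $\operatorname{rank}(X/s+Y/t)<r$, then $B(x,y)$ solves (1).

(ii) Under Assumption 1, suppose that

$$r\ge r^\star\qquad\text{and}\qquad r>\tfrac14(\kappa-1)^2r^\star. \tag{6}$$

Then every nonzero local minimizer of (5) satisfies $B(x,y)=Z^\star$.

(iii) If $1\le r^\star\le r<\frac14(\kappa-1)^2r^\star$ and $n\ge r+r^\star+2$, then for some quadratic $f$ satisfying Assumption 1, problem (5) has a nonzero local minimizer that is not global.

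**Remark 1.** By Proposition 1, no fixed penalty makes (3) exact over this class, even when $\kappa=1$. The word "nonzero" excludes only pairs with $x=0$ or $y=0$. A descent method started below the value $f(0)$ never approaches them.

The next bound shows that doubling the variables of (2) is unavoidable. It does not assume positivity, so it also applies to penalized factorizations.

**Theorem 3.** Let $r<n$, and let $B':\mathbb R^{d_1}\times\mathbb R^{d_2}\to\mathbb R^{n\times n}$ be a bilinear map whose image contains every PSD matrix of rank $r$. Then

$$d_2\ge r\big(n-r-\sqrt{2d_1}\big),\qquad d_1\ge r\big(n-r-\sqrt{2d_2}\big).$$

Consequently, $d_1+d_2\ge2r(n-r-\sqrt{2nr})$.

The $2nr+2$ variables of (5) are therefore asymptotically optimal when $r=o(n)$.

Feasibility does have a cost. With $s=t=1$, the map (4) reaches all trace-one PSD matrices of rank at most $r$, but it also reaches matrices of trace $n-1$. We now show that every small feasible factorization overshoots in this way.

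**Definition 1.** A *normalized feasible factorization* of size $(d_1,d_2)$ consists of sets $K_i\subseteq\mathbb R^{d_i}$ and a bilinear map $B':\mathbb R^{d_1}\times\mathbb R^{d_2}\to\mathbb S_n$ such that $B'(K_1,K_2)$ lies in $\mathbb S_n^+$ and contains every trace-one PSD matrix of rank at most $r$. Its *inflation* is $\Lambda=\sup_{K_1\times K_2}\operatorname{tr}B'(x,y)$.

**Theorem 4.** Every normalized feasible factorization satisfies

$$\Lambda\Big(1+\frac{2d_1}{nr}\Big)\Big(1+\frac{2d_2}{nr}\Big)\ge\frac{n}{e^2r}. \tag{7}$$

Conversely, there is one with convex $K_1=K_2$, with $d_1=d_2\le2nr$, and with $\Lambda\le\lceil n/r\rceil$. Hence the least inflation with $d_1,d_2\le 2nr$ is $\Theta(n/r)$.

**Remark 2.** Consider $f(Z)=\langle C,Z\rangle$ with $0\preceq C\preceq I$. With the tuned weight $\gamma=\frac12$, the objective of (3) lies in $[0,1]$ on the unit balls. A feasible factorization has worst-case value $\Lambda$ over the same objectives. So $\Lambda$ measures the cost of not tuning, and (4) is optimal up to a constant for fixed $r$.

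**Remark 3.** Setting $\Lambda=1$ in (7) gives $\max(d_1,d_2)\ge\frac12\big(n\sqrt{nr}/e-nr\big)$. For $r=1$, the PSD cone thus has a feasible factorization with $2n+2$ variables, while its trace-one slice needs $\Omega(n^{3/2})$.

### 3.3 The Algorithm

Since $B$ is symmetric, alternating minimization of (5) can be written as a single recursion.

**Algorithm 1** (penalty-free alternating minimization).

1. If $\nabla f(0)\succeq0$, return $0$. Otherwise choose $y_0=(1,Y_0)$ with $\|Y_0\|=1$ and $\langle\nabla f(0),Y_0Y_0^\top\rangle<0$.
2. For $k=1,2,\dots$, compute $x_k=(s_k,X_k)\in\arg\min_{x\in\mathcal K}f(B(x,y_{k-1}))$. Set $Z_k=B(x_k,y_{k-1})$ and $y_k=(1,Y_k)=x_k/s_k$.

**Proposition 2.** Let $f$ be convex and differentiable, with bounded sublevel sets in $\mathbb S_n^+$. Then Algorithm 1 is well defined, every $Z_k$ is PSD, and $f(Z_k)$ is nonincreasing. The sequence $(x_k,y_{k-1})$ is bounded, and its limit points are nonzero stationary points of (5). Moreover,

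$$\nabla f(Z_k)Y_{k-1}+\gamma_k(Y_k-Y_{k-1})=0,\qquad \gamma_k=\tfrac12\operatorname{tr}\nabla f(Z_k)\ge0. \tag{8}$$

Equation (8) has the form of the block optimality condition of (3). The weight is now the multiplier of the cone constraint, so each subproblem selects it automatically.

## 4 Applications

We specialize (5) to the two models treated in [Hu, 2018]. In this section, $X_i$ and $Y_i$ denote rows.

### 4.1 Nonparametric kernel learning

The objective is $\frac12\sum_{(i,j)\in\mathcal T}(Z_{ij}-T_{ij})^2+\lambda\operatorname{tr}(Z\Delta)$, where $\Delta$ is a graph Laplacian. Under (4),

$$Z_{ij}=\tfrac12\big(\langle X_i,Y_j\rangle+\langle X_j,Y_i\rangle\big)+\theta\delta_{ij},\qquad \operatorname{tr}(Z\Delta)=\langle X,\Delta Y\rangle+\theta\operatorname{tr}\Delta.$$

Each subproblem minimizes a convex quadratic over one second-order cone. Every iterate is a valid kernel.

### 4.2 Colored maximum variance unfolding

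For $i\ne j$, the fitted squared distance becomes

$$Z_{ii}+Z_{jj}-2Z_{ij}=\langle X_i-X_j,Y_i-Y_j\rangle+2\theta.$$

These are squared Euclidean distances at every iterate, whereas under (3) they can be negative.

Corollary 1 and Theorem 2(i) apply to both models. Theorem 2(ii) applies after a term $\frac\mu2\|Z\|^2$ is added.

### 4.3 Complexity Analysis

The matrix $Z$ is never formed. It is stored in $2nr+2$ numbers, and each entry costs $O(r)$ once $\theta$ is known. With $S=\nabla f(Z)$ and $\gamma=\frac12\operatorname{tr}S$, the gradient in $x$ is

$$\big(\gamma t,\ (S-\gamma I)Y\big). \tag{9}$$

Projection onto $\mathcal K$ costs $O(nr)$. In both models, a projected gradient step for (5) therefore has the same order of cost as a gradient step for (3).

## 5 Conclusion

An SDP has an exact biconvex formulation with no penalty. The formulation is feasible at every point, has asymptotically minimal size, and keeps the sharp Burer–Monteiro rank threshold. Any feasible factorization of comparable size must inflate the trace by order $n/r$.

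Two questions remain open. First, Proposition 2 gives stationarity only. We have not proved a rate or saddle avoidance for Algorithm 1, and we have not tested it numerically. Second, for $r=1$ the least size of a factorization with $\Lambda=1$ lies between $\Omega(n^{3/2})$ and the trivial $O(n^2)$.

## A Proofs

In A.2, A.3 and A.5 we write $U=\frac12(X+Y)$ and $V=\frac12(X-Y)$. Then

$$B(x,y)=UU^\top-VV^\top+\theta I,\qquad \theta=\|V\|^2+\tau,\qquad \tau=\tfrac12\big(st-\|U\|^2-\|V\|^2\big). \tag{10}$$

If $st>0$, the rescaling $(x,y)\mapsto(cx,y/c)$ leaves $B$ unchanged and lets us take $s=t$. In that case $\tau\ge0$, because $\|U\|^2+\|V\|^2=\frac12(\|X\|^2+\|Y\|^2)\le s^2$.

### A.1 Proof of Proposition 1

Suppose that $w^\top B'(x,y)w<0$, and take $C=cww^\top$ with $c>0$. The optimal value of (1) is $0$. However, $f(B'(x,y))+p(x,y)\to-\infty$ as $c\to\infty$. ∎

### A.2 Proof of Theorem 1

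(i) For a unit vector $w$, the matrix $I-2ww^\top$ is orthogonal. By Cauchy–Schwarz,

$$2w^\top B(x,y)w=st-\langle X,(I-2ww^\top)Y\rangle\ge st-\|X\|\|Y\|\ge0.$$

Also $\operatorname{tr}B=st+(n-2)\theta$, and $0\le\theta\le st$.

(ii) Here $\theta=0$.

(iii) Let $Z\succeq0$ have eigenvalues $z_1\ge\dots\ge z_n$. The positive part of $Z-z_{n-1}I$ has rank at most $n-2$, and its negative part has rank at most one. So $Z-z_{n-1}I=UU^\top-VV^\top$ for some $U,V\in\mathbb R^{n\times r}$ with $U^\top V=0$ and $\|V\|^2=z_{n-1}-z_n$.

Put $X=U+V$, $Y=U-V$ and $s=t=(\|U\|^2+\|V\|^2+2z_n)^{1/2}$. Then $x,y\in\mathcal K$. By (10), $\theta=z_{n-1}$ and $B(x,y)=Z$.

(iv) Expand

$$B'(x,x)-XX^\top=\tfrac12s^2W+s\,\ell(X)+q(X),$$

with $\ell$ linear and $q$ quadratic. This vanishes at $(\|X\|,\pm X)$, so $\ell=0$ and $q(X)=-\frac12\|X\|^2W$. Polarization gives the stated form.

Now take $s=t=1$ and $Y=-X$, with $XX^\top=ww^\top$ for a unit vector $w$. Then $B'=W-ww^\top\succeq0$. Hence $w^\top Ww\ge1$ for every unit $w$. ∎

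### A.3 Proof of Theorem 2

For parts (i) and (ii), rescale the local minimizer so that $s=t>0$. Put $Z=B(x,y)$, $S=\nabla f(Z)$ and $T=\operatorname{tr}S$.

**Step 1: first-order conditions.** We claim that $(U,V,\tau)$ is a local minimizer of

$$f\big(U'U'^\top-V'V'^\top+(\|V'\|^2+\tau')I\big)\quad\text{subject to }\tau'\ge0.$$

Given a nearby triple, put $X'=U'+V'$, $Y'=U'-V'$ and

$$\pi=\|U'\|^2+\|V'\|^2+2\tau'\ge\|X'\|\|Y'\|.$$

If $\|X'\|\ge\|Y'\|$, set $s'=\max\{\sqrt\pi,\|X'\|\}$ and $t'=\pi/s'$. Otherwise exchange the roles of the two blocks. Then $x',y'\in\mathcal K$, and (10) returns the given triple. Moreover, $(x',y')\to(x,y)$ as the triple tends to $(U,V,\tau)$. This proves the claim.

The first-order conditions in these coordinates are

$$SU=0,\qquad SV=TV,\qquad T\ge0,\qquad \tau T=0. \tag{11}$$

It follows that $S$ commutes with $Z$ and that $\langle S,Z\rangle=\tau T=0$. Since $Z\succeq0$, the matrix $Z$ solves (1) as soon as $S\succeq0$.

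For (i), choose a unit vector $q$ with $Uq=0$. For any $w$, replacing $U$ by $U+\epsilon wq^\top$ changes $Z$ to $Z+\epsilon^2ww^\top$. Hence $S\succeq0$, which proves (i).

For (ii), suppose to the contrary that the smallest eigenvalue of $S$ is $-g<0$, with unit eigenvector $w$.

**Step 2: $Z$ has $r$ orthonormal eigenvectors in $\ker S$ with eigenvalues at least $\theta+g/L$.** By (11), $w^\top U=w^\top V=0$. For $p,q\in\mathbb R^r$, replace $(U,V)$ by $(U+\epsilon wq^\top,V+\epsilon wp^\top)$, and put $h=Uq-Vp$. The change in $Z$ is

$$\epsilon(wh^\top+hw^\top)+\epsilon^2\big[(\|q\|^2-\|p\|^2)ww^\top+\|p\|^2I\big].$$

The matrix $wh^\top+hw^\top$ is orthogonal to $S$ and has squared norm $2\|h\|^2$. Local minimality and $L$-smoothness give, at order $\epsilon^2$,

$$L\|Uq-Vp\|^2\ge g\|q\|^2-(g+T)\|p\|^2. \tag{12}$$

Let $c=g/L$. If $T>0$, then (11) gives $U^\top V=0$, and (12) with $p=0$ gives $U^\top U\succeq cI$. The left singular vectors of $U$ are the required eigenvectors.

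If $T=0$, put $W=[U,\,-V]$ and $J=\operatorname{diag}(I_r,-I_r)$. Then (12) says that $J-W^\top W/c\preceq0$. Consider

$$\begin{pmatrix}cI_n&W\\W^\top&J\end{pmatrix}.$$

Eliminating the first block shows that this matrix has exactly $n$ positive eigenvalues. Eliminating the second block then shows that $cI-WJW^\top$ has exactly $n-r$. So $WJW^\top=Z-\theta I$ has $r$ eigenvalues that are at least $c$. Their eigenvectors lie in the range of $W$, which is contained in $\ker S$ by (11).

**Step 3: comparison with $Z^\star$.** Extend the vectors of Step 2 to a common orthonormal eigenbasis, with $Sv_i=\sigma_iv_i$ and $Zv_i=z_iv_i$. Let $\mathcal P$ index the $r$ vectors of Step 2, and let $\mathcal N=\{i:\sigma_i<0\}$. The set $\mathcal N$ is nonempty and disjoint from $\mathcal P$. For $i\in\mathcal N$, (11) gives $z_i=\theta$.

The matrix $S^\star=\nabla f(Z^\star)$ satisfies $S^\star\succeq0$ and $S^\star Z^\star=0$. Choose a common orthonormal eigenbasis $v_j^\star$ of this pair, with eigenvalues $\sigma_j^\star$ and $z_j^\star$. Let $\mathcal J=\{j:z_j^\star>0\}$. The weights $\omega_{ij}=\langle v_i,v_j^\star\rangle^2$ are doubly stochastic.

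Put $G=S-S^\star$ and $E=Z-Z^\star$. By [Nesterov, 2004, Theorem 2.1.12], Assumption 1 implies $\langle G-\mu E,\,G-LE\rangle\le0$. Define

$$Q(a,b)=(a-\mu b)(a-Lb),\qquad \nu=(\sqrt L-\sqrt\mu)^2,\qquad \rho=\tfrac14(\kappa-1)^2.$$

Completing the square, minimizing over $b$, and using $\sqrt\kappa+1\ge2$ give, respectively,

$$Q(a,b)=(a-\sqrt{\mu L}\,b)^2-\nu ab,\qquad Q(a,b)\ge-\rho a^2/\kappa,\qquad \nu\le\mu\rho. \tag{13}$$

We have $v_i^\top Gv_j^\star=(\sigma_i-\sigma_j^\star)\langle v_i,v_j^\star\rangle$, and similarly for $E$. Since $\sum_i\sigma_iz_i=0$, it follows that

$$\sum_{i,j}\omega_{ij}C_{ij}\le0,\qquad C_{ij}=Q(\sigma_i-\sigma_j^\star,\,z_i-z_j^\star)+\nu\sigma_iz_i. \tag{14}$$

Set $\alpha=g^2/\kappa+2\mu g\theta>0$. We bound $C_{ij}$ using (13).

- If $j\notin\mathcal J$, then $C_{ij}=(\sigma_i-\sigma_j^\star-\sqrt{\mu L}z_i)^2+\nu\sigma_j^\star z_i\ge0$. This is strictly positive for $i\in\mathcal N$. For $i\in\mathcal P$, it is at least $\mu L(\theta+g/L)^2\ge\alpha$.
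- If $j\in\mathcal J$ and $i\notin\mathcal N$, then $\sigma_j^\star=0$ and $C_{ij}\ge\nu\sigma_iz_j^\star\ge0$.
- If $j\in\mathcal J$ and $i\in\mathcal N$, then $C_{ij}\ge-\rho g^2/\kappa-\nu g\theta\ge-\rho\alpha$.

Let $m\in[0,r^\star]$ be the total weight of $\mathcal N\times\mathcal J$. If $m=0$, the sum in (14) is positive, which is a contradiction.

If $m>0$, the weight of $\mathcal P\times\mathcal J$ is at most $r^\star-m$. The weight of $\mathcal P\times\mathcal J^c$ is therefore at least $r-r^\star+m\ge mr/r^\star$, where we used $r\ge r^\star$. By (6), the sum in (14) is at least $m\alpha(r/r^\star-\rho)>0$. This contradiction proves (ii).

**Step 4: proof of (iii).** We use a block configuration of the kind in [Zhang, 2022; Ouyang et al., 2025], with a third block that controls the trace. Let $\Pi_1,\Pi_2,\Pi_3$ project onto consecutive coordinate blocks of sizes $r$, $r^\star$ and $n-r-r^\star\ge2$. Put

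$$g=L\sqrt{\frac{r}{\rho r^\star}}<L,\qquad Z^\star=\frac{g(L+\mu)}{2\mu L}\Pi_2,\qquad E=\Pi_1-Z^\star,\qquad G=-g\Pi_2.$$

Then $\langle G-\mu E,G-LE\rangle=r\mu L-r^\star\rho g^2/\kappa=0$. With $A=LE-G\ne0$, this reads $\|A\|^2=(L-\mu)\langle A,E\rangle$. Hence the operator

$$\mathcal H(D)=LD-(L-\mu)\frac{\langle A,D\rangle}{\|A\|^2}A$$

has eigenvalues $\mu$ and $L$, and $\mathcal H(E)=G$. Fix $b>r^\star g$ and let

$$f(Z)=\tfrac12\langle Z-Z^\star,\mathcal H(Z-Z^\star)\rangle+b\langle\Pi_3,Z\rangle.$$

Since $\nabla f(Z^\star)=b\Pi_3$, the unique solution of (1) is $Z^\star$. At $\Pi_1$ the gradient is $S=b\Pi_3-g\Pi_2$, and $\operatorname{tr}S>b=\lambda_{\max}(S)$.

Every PSD matrix of rank at most $r$ near $\Pi_1$ has the form

$$Z'=\begin{pmatrix}M&N^\top\\N&NM^{-1}N^\top\end{pmatrix}$$

with $M$ near $I_r$. The operator $\mathcal H$ acts as $L$ on the off-diagonal blocks, because $A$ is diagonal. Therefore

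$$f(Z')-f(\Pi_1)\ge\big(L-g\|M^{-1}\|_2\big)\|N\|^2\ge0.$$

Choose $x_0=(\sqrt r,X_0)$ with $X_0X_0^\top=\Pi_1$. Take $(x,y)$ near $(x_0,x_0)$ and rescale it so that $s=t$. By continuity, $S'=\nabla f(UU^\top)$ satisfies $\operatorname{tr}S'\ge\lambda_{\max}(S')>0$. Convexity and $\theta\ge\|V\|^2$ now give

$$f(B(x,y))\ge f(UU^\top)+\langle S',\theta I-VV^\top\rangle\ge f(UU^\top)\ge f(\Pi_1).$$

So $(x_0,x_0)$ is a nonzero local minimizer. It is not global, since $Z^\star\in B(\mathcal K,\mathcal K)$. ∎

### A.4 Proof of Theorem 3

**Lemma 1.** If $\mathcal V\subseteq\mathbb R^{p\times r}$ is a subspace of dimension $k$, then $\operatorname{span}\{HH^\top:H\in\mathcal V\}$ has dimension at least $k^2/(2r^2)$.

*Proof.* Let $\mathcal V_i$ consist of the elements of $\mathcal V$ whose first $i-1$ rows vanish. Let $P_i$ be the orthogonal projector of $\mathbb R^r$ onto the space of their $i$-th rows. Then $\sum_i\operatorname{tr}P_i=k$, so

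$$\sum_{i,j}\operatorname{tr}(P_iP_j)=\Big\|\sum_iP_i\Big\|^2\ge k^2/r.$$

Each term is at most $r$. Hence at least $k^2/(2r^2)$ pairs $i\le j$ have $P_iP_j\ne0$.

For each such pair, choose $H\in\mathcal V_i$ and $H'\in\mathcal V_j$ such that row $i$ of $H$ is not orthogonal to row $j$ of $H'$. By polarization, $HH'^\top+H'H^\top$ lies in the span. Its $(i,j)$ entry is nonzero. Its $(a,b)$ entry with $a\le b$ vanishes unless $a\ge i$ and $b\ge j$. These matrices thus have distinct leading entries in lexicographic order, so they are linearly independent. ∎

For $A\in\mathbb R^{(n-r)\times r}$, let

$$Z(A)=\begin{pmatrix}I&A^\top\\A&AA^\top\end{pmatrix}.$$

We use two standard facts [van den Dries, 1998]. A semialgebraic family of nonempty sets has a semialgebraic selection, and a semialgebraic map on $\mathbb R^N$ is $C^1$ on a dense open set.

These facts give maps $x(A)$ and $y(A)$ with $B'(x(A),y(A))=Z(A)$, such that $y(\cdot)$ is $C^1$ with constant rank near some $A_0$. Near $A_0$, the set $\mathcal M=\{A:y(A)=y(A_0)\}$ is a $C^1$ manifold of dimension $k\ge r(n-r)-d_2$.

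For $A\in\mathcal M$, the matrix $Z(A)$ lies in the subspace $B'(\mathbb R^{d_1},y(A_0))$. Moreover,

$$[-A_0,\ I]\,Z(A)\,[-A_0,\ I]^\top=(A-A_0)(A-A_0)^\top.$$

So these products lie in a fixed subspace of dimension at most $d_1$. Dividing by $\|A-A_0\|^2$ and taking limits shows that this subspace contains $HH^\top$ for every $H$ tangent to $\mathcal M$ at $A_0$. Lemma 1 gives $k\le r\sqrt{2d_1}$, which is the first inequality. The second follows by symmetry.

For the last claim we may assume $d_1+d_2\le2nr$. Then $\sqrt{2d_1}+\sqrt{2d_2}\le2\sqrt{2nr}$, and we add the two inequalities. ∎

### A.5 Proof of Theorem 4

**Lower bound.** Assume $\Lambda<\infty$. We first reduce to compact convex sets, without increasing the dimensions.

Restrict each space to the span of $K_i$, and quotient by the left and right kernels of $B'$. For a basis $(y_j)$ chosen from $K_2$, the linear map $x\mapsto(B'(x,y_j))_j$ is now injective. It is bounded on $K_1$, so $K_1$ is bounded. The same holds for $K_2$. Replace both sets by their closed convex hulls. By bilinearity, this preserves positivity and the trace bound.

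Draw $x$ and $y$ uniformly from $K_1$ and $K_2$, each within its affine hull. Draw $R$ uniformly from the Frobenius unit ball of $\mathbb R^{n\times r}$, with all three draws independent. Put $\epsilon_i=(1+2d_i/(nr))^{-1}$ and $\epsilon=\epsilon_1\epsilon_2$. We estimate

$$\mathsf p=\Pr\big[B'(x,y)\succeq\epsilon RR^\top\big]$$

in two ways.

First fix $R\ne0$, and choose $x_R\in K_1$ and $y_R\in K_2$ with $B'(x_R,y_R)=RR^\top/\|R\|^2\succeq RR^\top$. We use shrunken copies of the two sets, as in the volume argument of [Blum and Kalai, 1999]. Suppose that

$$x\in\epsilon_1x_R+(1-\epsilon_1)K_1,\qquad y\in\epsilon_2y_R+(1-\epsilon_2)K_2.$$

Then $B'(x,y)$ equals $\epsilon B'(x_R,y_R)$ plus three PSD terms, so the event holds. The two inclusions are independent, and the $i$-th has probability at least

$$(1-\epsilon_i)^{d_i}=\Big(1+\frac{nr}{2d_i}\Big)^{-d_i}\ge e^{-nr/2}.$$

Hence $\mathsf p\ge e^{-nr}$.

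Next fix $Z=B'(x,y)$. If $Z$ is singular, the event has probability zero. Otherwise the event implies $\|Z^{-1/2}R\|_2^2\le1/\epsilon$, and hence $\|Z^{-1/2}R\|^2\le r/\epsilon$. By the arithmetic–geometric mean inequality, the volume of this ellipsoid relative to the unit ball is

$$(r/\epsilon)^{nr/2}(\det Z)^{r/2}\le\Big(\frac{r\Lambda}{\epsilon n}\Big)^{nr/2}.$$

The two estimates give $e^{-2}\le r\Lambda/(\epsilon n)$, which is (7).

**Upper bound.** Split the coordinates into $m=\lceil n/r\rceil$ groups of size at most $r$. Let $\mathcal D$ keep the corresponding diagonal blocks of a matrix and zero the rest. For $M\succeq0$, Cauchy–Schwarz gives $M\preceq m\mathcal D(M)$. Define the convex set

$$K_1=K_2=\{(X,P):P=\mathcal D(P)\succeq\mathcal D(XX^\top),\ \operatorname{tr}P=1\}.$$

It lies in a space of dimension at most $nr+n(r+1)/2\le2nr$. Let

$$B'\big((X,P),(Y,P')\big)=\operatorname{sym}(XY^\top)+\frac m4\Big[(\operatorname{tr}P')P+(\operatorname{tr}P)P'-\mathcal D(XY^\top+YX^\top)\Big].$$

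On $K_1\times K_2$, the bracket is at least $4\mathcal D(VV^\top)$ in the PSD order. So $B'\succeq UU^\top\succeq0$.

If $X=Y$ has norm one and $P=P'=\mathcal D(XX^\top)$, then $B'=XX^\top$. Finally, $c=\langle X,Y\rangle$ lies in $[-1,1]$ on $K_1\times K_2$, and $\operatorname{tr}B'=c+\frac m2(1-c)\le m$. ∎

### A.6 Proof of Proposition 2

If $\nabla f(0)\succeq0$, then $0$ solves (1). Otherwise a suitable $Y_0$ exists.

By Theorem 1(i), $s\le\operatorname{tr}B(x,y_{k-1})$. So each subproblem has compact sublevel sets and attains its minimum. The choice of $Y_0$ gives $f(Z_1)<f(0)$. By symmetry, $Z_k=B(s_ky_{k-1},y_k)$, so $f(Z_{k+1})\le f(Z_k)$. It follows that $s_k>0$ for all $k$ and that the iterates are bounded.

For every $u\in\mathcal K$,

$$f(Z_k)\le f(B(u,y_{k-1})),\qquad f(Z_{k+1})\le f(B(s_ku,y_k))=f(B(x_k,u)).$$

Both left sides tend to the same limit, which is below $f(0)$. Hence every limit point of $(x_k,y_{k-1})$ is nonzero and minimizes (5) in each block. It is therefore stationary.

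Finally, $\mathcal K$ is self-dual. So at $x_k$ the gradient (9) lies in $\mathcal K$ and is orthogonal to $x_k$. With $N=(\gamma_kI-\nabla f(Z_k))Y_{k-1}$, this says that $\|N\|\le\gamma_k$ and $\langle Y_k,N\rangle=\gamma_k$. Since $\|Y_k\|\le1$,

$$\|N-\gamma_kY_k\|^2\le\gamma_k^2-2\gamma_k^2+\gamma_k^2=0.$$

This is (8). ∎
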